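# Gaussian Process Bandits with Composite Kernels: Square-Root Regret Is Lost under Sums and Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret bounds of Shekhar and Javidi for Gaussian Process (GP) bandits hold on a class of kernels that is closed under addition and multiplication. For several individual kernels, later work lowered the regret to about $\sqrt n$. It is shown here that square-root regret can be lost when kernels are combined, even if they are stationary. For every $\nu<2$ and every dimension, a stationary kernel is constructed that admits expected regret $n^{1/2+o(1)}$, but whose sum and product with the Matérn-$\nu$ kernel force polynomially larger regret on every policy. The exponent can be made to tend to one with the dimension. For the exponential kernel in high dimension, the lower bound holds at all large horizons, and its exponent comes arbitrarily close to that of the Shekhar–Javidi bound.

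## 1 Introduction

Let $f$ be drawn from a known zero mean prior $GP(0,K)$ on $\mathcal X=[0,1]^D$. A policy, possibly randomized, chooses points $x_t$ sequentially and observes
$$y_t=f(x_t)+\eta_t,$$
where the $\eta_t$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$. With $x^*$ a maximizer of $f$ and $f^*=f(x^*)$, the cumulative regret is
$$\mathcal R_n=\sum_{t=1}^n\big(f^*-f(x_t)\big).$$

In applications, $K$ is often assembled from simpler kernels by sums and products (Duvenaud, 2014). Shekhar and Javidi (2018) point out that their guarantees extend to all such combinations. We ask whether these guarantees can be improved when each ingredient is known to be easy.

### 1.1 Prior work

Srinivas et al. (2012) proved the *information-type* bound $\tilde O(\sqrt{n\gamma_n})$, where $\gamma_n$ is the largest mutual information between $f$ and $n$ observations. Krause and Ong (2011) bounded $\gamma_n$ for composite kernels. The tree-based algorithm of Shekhar and Javidi satisfies both this bound and a *dimension-type* bound, which depends on the size of the near-optimal sets of $f$. Their toy examples show that a prior with many independent components can still be easy to optimize.

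Square-root regret, up to logarithms, has since been established for smooth kernels in one dimension (Scarlett, 2018), for Brownian motion (Wang et al., 2022), and for sufficiently smooth Matérn kernels in any dimension (Iwazaki, 2025). The first two papers also prove nearly matching lower bounds. Grünewälder et al. (2010) give noiseless lower bounds using priors that depend on the horizon. These results do not say whether two easy priors can combine into a hard one.

When $f$ instead ranges over a ball of the reproducing kernel Hilbert space, Ma and Scarlett (2026) prove a general lower bound of order $\sqrt{n\gamma_n}$, up to logarithms. That rate is subadditive in the kernel. The Bayesian problem turns out to behave differently.

Our construction borrows several ideas. Hiding a search problem at each of infinitely many scales is standard for Lipschitz bandits (Kleinberg et al., 2019). Our building block is related to the generalized random energy model of Derrida (1985). Addario-Berry and Maillard (2020) showed that the cost of searching such models depends on their variance profile. We also exploit the small fluctuations of Gaussian maxima, known as superconcentration (Chatterjee, 2014).

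### 1.2 Our contributions

- For every $\nu\in(0,2)$ and $D\ge1$, we construct a stationary kernel $K_1$ with expected regret $n^{1/2+o(1)}$.
- We show that $K_0+K_1$ and $K_0K_1$ force a regret exponent above $1/2$ for every stationary kernel $K_0$ of order $\nu$ (Definition 2). This covers the exponential and Matérn-3/2 kernels with any variance and length scale. It also covers kernels with $\gamma_n=O(\log^2n)$.
- We show that the resulting exponent can be arbitrarily close to that of the dimension-type bound. Hence that exponent cannot be uniformly lowered, even for sums or products of two stationary kernels with square-root regret.

### 1.3 Toy example

The following informal description is not used in the proofs. Consider a table with rows $a\in[M]^w$, columns $b\in[M]^m$, and entries
$$F(a,b)=\sum_{i=1}^wX_i(a_i)+\frac12\sum_{j=1}^mY_j(a,b_j),$$
where all variables are independent and standard normal. Let $\beta=\sqrt{2\log M}$.

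The first sum is additive, so it is cheap to learn. The second has a huge number of independent components, but its *maximum over $b$* is almost the same in every row. About $e^{\beta\delta}$ rows lose $\delta$ in the first sum, and each recovers this loss with probability about $e^{-2\beta\delta}$. Only the first few rows need to be examined.

Now add an independent function that determines the column. Within one column the second sum consists of $M^w$ independent entries of variance $m/4$. If $m$ is much larger than $w$, the first sum says little about the best row, and an almost exhaustive search is needed. A rough kernel has exactly this effect when the column is encoded in the coarse digits of $x$ and the row in the fine digits.

Section 2 fixes notation. Section 3 gives the construction and the main theorem, and Section 4 compares it with the known upper bounds. Section 5 contains two general tools, and the appendices complete the proof.

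## 2 Preliminaries

We write $|\cdot|$ for the sup norm, $\|\cdot\|$ for the uniform norm of a function, and $\mathbb T=\mathbb R/\mathbb Z$. For a stationary kernel $K$ with spectral measure $\mu$, put
$$d_K(h)^2=\int|1-e^{i\xi\cdot h}|^2\,d\mu(\xi),\qquad \varrho_K(h)^2=\int|1-e^{i\xi\cdot h}|^4\,d\mu(\xi).$$
These are the variances of $f(x+h)-f(x)$ and $f(x+h)-2f(x)+f(x-h)$. Clearly $\varrho_K\le2d_K$. Since multiplying kernels convolves their spectral measures,
$$\varrho_{K+K'}^2=\varrho_K^2+\varrho_{K'}^2,\qquad \varrho_{KK'}^2\le8K'(0)\varrho_K^2+8K(0)\varrho_{K'}^2.\tag{1}$$

**Definition 1.** For $0<\alpha\le1$, we write $K\in\mathcal K_\alpha$ if $d_K(h)\le C|h|^\alpha$. The *near-optimality dimension* $\tilde D$ is the infimum of those $s\ge0$ for which the $r$-packing number of $\{x:f^*-f(x)\le\zeta(r)\}$ is $O(r^{-s})$. Here $\zeta(r)$ is of order $r^\alpha\sqrt{\log(1/r)}$.

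The class $\mathcal K_\alpha$ is closed under sums and products. For its members, Theorem 1 of Shekhar and Javidi (2018) gives, at any fixed confidence level,
$$\mathcal R_n\le n^{o(1)}\min\Big\{n^{1-\frac1{2+\tilde D/\alpha}},\ \sqrt{n\gamma_n}\Big\}.\tag{2}$$

**Definition 2.** A continuous stationary kernel $K_0$ has *order* $\nu\in(0,2)$ if $c|h|^\nu\le\varrho_{K_0}(h)\le C|h|^\nu$ for $|h|\le1$, with $c,C>0$.

**Remark 1.** The Matérn-$\nu$ kernel has order $\nu$, because its spectral density is comparable to $(1+|\xi|)^{-2\nu-D}$. The case $\nu=1/2$ is the exponential kernel. The Weierstrass kernel $\sum_{j\ge0}4^{-\nu j}\sum_{i\le D}\cos(2^jh_i)$ also has order $\nu$.

We use the following known results.

**F1** (Dudley and Borell–TIS; see Adler and Taylor, 2007). Let $H$ be a continuous centered Gaussian process on a subset of $[0,1]^j$. Suppose its standard deviations are at most $s$, and that of $H(x)-H(x')$ is at most $As|x-x'|^\alpha$, where $A\ge2$. Then $\mathbb E\|H\|\le C_\alpha s\sqrt{j\log A}$, and $\|H\|$ exceeds its mean by $ys$ with probability at most $e^{-y^2/2}$.

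**F2** (Bernstein). A trigonometric polynomial $P$ on $\mathbb T^j$ of degree at most $M/2$ in each variable satisfies $\|\partial_iP\|\le\pi M\|P\|$.

**F3** (Ota, 2026, Theorem 1.1). Let $H$ be a continuous centered Gaussian process on a compact metric space, and let $g$ be a fixed continuous function. Let $A_\delta$ be the set where $H+g$ is within $\delta$ of its maximum. Then, in the canonical metric of $H$,
$$\mathbb E[\operatorname{diam}(A_\delta)^2]\le8\delta\,\mathbb E\sup H.$$

**F4** (Lattimore et al., 2020, Section 5). Consider a bandit with $N$ arms, 1-sub-Gaussian noise, and means in an interval of length one. Suppose the vector of means is uniformly within $\zeta$ of a known $d$-dimensional linear space. Then phased elimination has expected regret $O\big(\sqrt{dT\log(NT)}+\zeta T\sqrt d\log T\big)$ in $T$ rounds.

## 3 An easy kernel with hard composites

### 3.1 General approach

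We place a smooth version of the toy table at each of a sequence of amplitudes $\epsilon_k$, and refer to the $k$th table as *level* $k$. Rows and columns are read from $x$ through group homomorphisms, which keeps the prior stationary.

A kernel of order $\nu$ confines the $\epsilon_k$-optimal points to a cube of side about $\epsilon_k^{1/\nu}$. We choose frequencies so that on such a cube the column is almost constant, while every row remains available.

### 3.2 Construction

Fix $\nu\in(0,2)$, $q>0$ and $0<p<D(1/\nu-1/2)$. Set
$$s_-=\frac1\nu-\frac pD>\frac12,\qquad s_+=\frac1\nu+\frac qD,\qquad q'=\frac{pq}{p+4q},$$
and fix
$$\lambda>\frac{2s_+-1}{2s_--1}.\tag{3}$$
In particular $\lambda>s_+/s_->1$.

Levels are indexed by $k\ge k_*$, where $k_*$ is large. We omit the index $k$ when it is clear. Define
$$\ell=\lambda^k,\qquad \epsilon=e^{-\ell},\qquad w=Dk,\qquad m=D\lceil pk/q\rceil,\qquad Q=\lceil e^{\sqrt\ell}\rceil.$$
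Let $M$ be the least odd integer above $\epsilon^{-q/w}$, and let $\beta=\sqrt{2\log M}$. As $k\to\infty$,
$$M^w=\epsilon^{-q+o(1)},\qquad M^m=\epsilon^{-p+o(1)},\qquad M=\epsilon^{-o(1)},\qquad Q^{m+w}=M^{o(1)}.$$
Moreover, $Q$ exceeds every fixed power of $\ell$.

**The table.** The Dirichlet kernel $\varphi(t)=M^{-1}\sum_{|j|<M/2}e^{2\pi ijt}$ satisfies $\varphi(0)=1$, vanishes at the other multiples of $1/M$ in $\mathbb T$, and has $\sum_{j=1}^M\varphi(t+j/M)^2=1$.

For $a\in\mathbb T^w$, let $\Pi(a)=\prod_i\varphi(a_i)$. Take independent centered stationary Gaussian processes $X_i$ on $\mathbb T$ with kernel $\varphi$, and $Y_j$ on $\mathbb T^w\times\mathbb T$ with kernel $\Pi(a)\varphi(t)$. For $b\in\mathbb T^m$, put
$$u(a)=\sum_{i=1}^wX_i(a_i),\qquad v(a,b)=\sum_{j=1}^mY_j(a,b_j),\qquad F=u+\tfrac12v.$$
The kernel of $F$ is
$$\Gamma(a,b)=\sum_i\varphi(a_i)+\tfrac14\Pi(a)\sum_j\varphi(b_j).$$

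Let $\mathcal A\subset\mathbb T^w$ and $\mathcal B\subset\mathbb T^m$ be the grids of mesh $1/(MQ)$ through the origin. We write $[a]$ for a nearest point of $\mathcal A$.

**The encoding.** Set
$$B=MQ^3,\qquad \omega=\big\lceil Q\epsilon^{-1/\nu}B^{-m/D}\big\rceil,\qquad \Omega=\omega B^{m/D},\qquad \Theta=\Omega B^{w/D}.$$
Then $\omega=\epsilon^{-s_-+o(1)}$, $\Theta=\epsilon^{-s_++o(1)}$, and $Q\le\Omega\epsilon^{1/\nu}\le2Q$. Define $z(x)=(a(x),b(x))$, modulo one, by
$$b(x)=(\omega B^lx_i)_{i\le D,\ 0\le l<m/D},\qquad a(x)=(\Omega B^lx_i)_{i\le D,\ 0\le l<w/D}.$$
The function $F(z(x))$ is a trigonometric polynomial of degree at most $\Theta$ in each $x_i$. Our kernel is
$$K_1(h)=1+\sum_{k\ge k_*}\epsilon_k^2\,\Gamma_k(z_k(h)).\tag{4}$$

### 3.3 Analysis of the kernel

#### 3.3.1 Details of the construction

**Claim 1.** The following statements hold.

1. Every cube of side $1/\omega$ contains a point at which $z(x)$ is within $1/B$ of any prescribed value. The same holds for $a(x)$ in every cube of side $1/\Omega$.
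2. There is $c>0$ such that, for all large $k$,
$$\omega_k^{-2}\sum_{j<k}\epsilon_j\Theta_j^2\le\epsilon_k^{1+2c},\qquad \epsilon_{k+1}\le\epsilon_k^{1+2c},\qquad \Theta_{k-1}/\omega_k\le\epsilon_k^{2c}.$$
3. $K_1\in\mathcal K_\alpha$ whenever $\alpha\le1$ and $\alpha<1/s_+$.

*Proof.* For the first statement, prescribe the base-$B$ digits of the fractional part of $\omega x_i$, respectively $\Omega x_i$.

The three left sides in the second statement are powers of $\epsilon_k$ whose exponents tend to $2s_--(2s_+-1)/\lambda$, $\lambda$, and $s_--s_+/\lambda$. By (3), these exceed $1$, $1$ and $0$.

Finally,
$$d_{K_1}(h)^2\le C\sum_kk\epsilon_k^2\min(1,\Theta_k|h|)^2\le C|h|^{2\alpha}\sum_kk\epsilon_k^2\Theta_k^{2\alpha},$$
and the last series converges. ∎

#### 3.3.2 Regret bounds

We first show that few rows matter when the column is free. Put
$$V(a)=\max_{b\in\mathcal B}v(a,b),\qquad \Psi=u+V/2.$$
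Let $a^\circ$ maximize $u$ on $\mathcal A$, and write $\delta(a)=u(a^\circ)-u(a)$. Call $a\in\mathcal A$ *competitive* if $\Psi(a)\ge\Psi(a^\circ)-\beta$. Define
$$Z=\sum_{a\in\mathcal A}e^{-\beta\delta(a)},\qquad W=\sum_{a\text{ competitive}}e^{\beta\delta(a)}.$$

**Lemma 1.** For large $k$, the event
$$E_k=\Big\{u(a^\circ)\ge(w-1)\beta,\ \ \min_{\mathcal A}V\ge(m-1)\beta\Big\}$$
has probability at least $1-e^{-\ell^3}$. Furthermore, $\mathbb E[Z\mathbf 1_{E_k}]\le M^3$ and $\mathbb E[W\mathbf 1_{E_k}]\le M^{10}$.

*Proof.* The maximum of $M$ independent standard normals is below $(1-\frac1{m+w})\beta$ with probability at most
$$\exp\big(-cM^{1/(m+w)}/\beta\big)\le e^{-\ell^4}.$$
Apply this to each $X_i$ and each $Y_j(a,\cdot)$ at the multiples of $1/M$. A union bound over these $e^{O(\ell)}$ maxima proves the first assertion.

Let $E'=\{u(a^\circ)\ge(w-1)\beta\}$. Since $\mathbb Ee^{\beta u(a)}=M^w$,
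$$\mathbb E[Z\mathbf 1_{E'}]\le(MQ)^wM^wM^{-2(w-1)}\le M^3.$$
On $E_k$, a competitive row satisfies $V(a)\ge(m-3)\beta+2\delta(a)$. Given $u$, a union bound over $\mathcal B$ and Chernoff's inequality bound the probability of this inequality by
$$(MQ)^mM^mM^{-2(m-3)}e^{-2\beta\delta(a)}\le M^7e^{-2\beta\delta(a)}.$$
Hence $\mathbb E[W\mathbf 1_{E_k}]\le M^7\,\mathbb E[Z\mathbf 1_{E'}]\le M^{10}$. ∎

Within a fixed column, by contrast, every near-optimal row has an exceptionally large value of $v$.

**Lemma 2.** Let $G$ be a centered Gaussian process with kernel $\Pi$, independent of $u$, and let $\Phi=u+\frac12\sqrt m\,G$. Fix $\tau\in(0,q')$. For large $k$, with probability at least $1-M^{-1/2}$, every $a\in\mathcal A$ with $\Phi(a)\ge\max_{\mathcal A}\Phi-6$ satisfies
$$G(a)\ge\sqrt{2(q'-\tau)\ell}.$$

*Proof.* Let $s^2=w+m/4$. Consider two points of the grid of mesh $1/M$ that agree in $j$ coordinates. The covariance of $\Phi$ between them is $j$ if $j<w$, and $s^2$ if $j=w$. It is therefore at most $js^2/w$, which is the covariance of $su/\sqrt w$. The two processes have equal variances. Slepian's inequality and the first step of the preceding proof give
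$$\max_{\mathcal A}\Phi\ge s(w-1)\beta/\sqrt w$$
except with probability $e^{-\ell^3}$.

The vector $N(a)=(u(a)/\sqrt w,G(a))$ is standard normal in the plane. Except with probability $Q^w/M$, its Euclidean norm is at most $\sqrt{w+1}\,\beta$ throughout $\mathcal A$. Also $\Phi(a)=s\langle N(a),e\rangle$ for the unit vector $e=(\sqrt w,\sqrt m/2)/s$.

For the rows in the statement, $N(a)/(\sqrt w\beta)$ thus has norm at most $1+o(1)$ and inner product at least $1-o(1)$ with $e$. It must equal $e+o(1)$. Consequently $G(a)>0$ and
$$\tfrac12G(a)^2=(1+o(1))\frac{m}{m+4w}\,w\log M=(q'+o(1))\ell.\qquad∎$$

**Theorem 1.** Let $K_1$ be the stationary kernel (4).

**(a)** Under $GP(0,K_1)$, some policy satisfies $\mathbb E\mathcal R_n\le n^{1/2+o(1)}$.

**(b)** Let $K_0$ be any kernel of order $\nu$, and let $f\sim GP(0,K)$ with $K=K_0+K_1$ or $K=K_0K_1$. The event that $x^*$ is an interior point of $\mathcal X$ has positive probability. For every policy, almost surely on this event,
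$$\limsup_{n\to\infty}\frac{\log\mathcal R_n}{\log n}\ge1-\frac1{2+q'},\qquad \liminf_{n\to\infty}\frac{\log\mathcal R_n}{\log n}\ge1-\frac{\lambda}{2+q'}.$$
Both inequalities also hold with $\mathbb E\mathcal R_n$ in place of $\mathcal R_n$.

**(c)** For the kernels in (b), if $\alpha\le1$ and $\alpha<1/s_+$, then $K\in\mathcal K_\alpha$ and $\tilde D\le D(1-\alpha/\nu)$ almost surely.

Part (a) is proved in Appendix A, and parts (b) and (c) in Appendix B.

**Remark 2.** The exponent $1-1/(2+q')$ always exceeds $1/2$. Taking $q$ large and $p$ near its upper limit gives every exponent below
$$1-\frac{8\nu}{16\nu+D(2-\nu)}.$$
This equals $11/19$ for the exponential kernel on an interval. For every fixed $\nu<2$, it tends to one with $D$.

## 4 Discussion

### 4.1 Tightness of the dimension-type bound

Suppose $\nu\le1$, and let $\alpha$ increase to $1/s_+$. The bound on $\tilde D/\alpha$ in part (c) then tends to $q$. By (2), the tree-based algorithm attains exponents arbitrarily close to $1-1/(2+q)$. The lower bound has the same form, with $q'$ in place of $q$.

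**Corollary 1.** Fix $\theta\in(1/2,1)$ and $\tau>0$, and let $K_0$ be the exponential kernel. For all large $D$ there is a stationary kernel $K_1$ with expected regret $n^{1/2+o(1)}$ such that, under both $K_0+K_1$ and $K_0K_1$:

- the dimension-type bound in (2) is almost surely at most $n^{\theta+\tau}$ for large $n$;
- on an event of positive probability, every policy has $\mathcal R_n\ge n^{\theta-\tau}$ for all large $n$, almost surely.

*Proof.* Choose $q$ with $\theta=1-1/(2+q)$, and take $p=\sqrt D$. As $D\to\infty$, we have $q'\to q$, and (3) permits $\lambda\to1$. ∎

The exponential kernel is itself easy. The proof of part (c), applied to $K_0$ alone with $\alpha=\nu=1/2$, gives $\tilde D=0$, so (2) is $n^{1/2+o(1)}$. Grill et al. (2018) obtained a related near-optimality estimate for Brownian motion.

### 4.2 Tightness of the information-type bound

Information gain is subadditive over sums of kernels. A kernel of rank at most $N$ and variance $s$ satisfies
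$$\gamma_n\le\frac N2\log\Big(1+\frac{ns}{N\sigma^2}\Big)\le C_\kappa N^{1-\kappa}(ns)^\kappa,\qquad 0<\kappa\le1.$$
Let $K_0$ be the Weierstrass kernel. Summing the first inequality over its terms gives $\gamma_n=O(\log^2n)$.

Level $k$ of $K_1$ has rank at most $\epsilon_k^{-q+o(1)}$ and variance $\epsilon_k^{2+o(1)}$. Summing the second inequality gives $\gamma_n\le n^{q/(q+2)+o(1)}$ for both $K_0+K_1$ and $K_0K_1$. The information-type exponent is again at most $1-1/(2+q)$.

With this $K_0$, Corollary 1 holds for both bounds in (2), already for $D=1$. It suffices to take $\nu$ small and $p=\nu^{-1/2}$. Thus a summand with polylogarithmic information gain can raise the optimal regret on an interval from $n^{1/2+o(1)}$ to $n^{0.99}$.

### 4.3 Smaller near-optimal sets can be harder

Under $K_1$ alone, F1 and Claim 1 show that almost surely, for large $k$, all second differences with step at most $1/\omega_k$ are bounded by $\ell_k\epsilon_k$. The cube of that radius about $x^*$, taken modulo one, is therefore $\ell_k\epsilon_k$-optimal. This gives
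$$\tilde D\ge D(1-\alpha s_-)>D(1-\alpha/\nu).$$
Adding $K_0$ thus strictly lowers the near-optimality dimension while strictly raising the optimal regret exponent.

## 5 Technical Results

The first result shows that a rough component localizes the near-optimal points, whatever is added to it.

**Proposition 1.** Let $K_0$ have order $\nu$. Then $K_0\in\mathcal K_\alpha$ for every $\alpha\le1$ with $\alpha<\nu$. Let $f_0\sim GP(0,K_0)$, let $g$ be an independent continuous process, and let $A_\delta$ be the set of $\delta$-optimal points of $f_0+g$ in $\mathcal X$. For $0<\rho\le1/2$,
$$\mathbb P(\operatorname{diam}A_\delta>\rho)\le C\delta\rho^{-\nu}\sqrt{\log(1/\rho)},$$
where the diameter is in the sup norm and $C$ does not depend on $g$. In particular, the maximizer is almost surely unique.

*Proof.* Averaging $\varrho_{K_0}(h)^2$ over $|h|\le1/T$ gives $\mu(|\xi|\ge T)\le CT^{-2\nu}$ for $T\ge1$. This extends to all $T>0$ because $\mu$ is finite. Integrating the tail bound proves the first assertion, and also gives
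$$\int_{|\xi|<T}|\xi|^4\,d\mu\le CT^{4-2\nu}.$$

Fix $r\le1$. For $|h|\le r$, the frequencies below $c_0/r$ contribute at most $Cc_0^{4-2\nu}r^{2\nu}$ to $\varrho_{K_0}(h)^2$. Let $H$ be the independent component of $f_0$ carrying the remaining frequencies. For a sufficiently small constant $c_0$, its canonical distance is at least $cr^\nu$ whenever $r/2\le|h|\le r$. Its variance is at most $Cr^{2\nu}$, so F1 gives $\mathbb E\sup H\le Cr^\nu\sqrt{\log(2/r)}$.

Condition on everything except $H$. By F3 and Markov's inequality, $A_\delta$ contains two points at distance in $[r/2,r]$ with probability at most $C\delta r^{-\nu}\sqrt{\log(2/r)}$. Sum over dyadic $r\in(\rho,1]$. ∎

The second result adapts the change-of-measure argument for finite bandits (Auer et al., 2002).

**Proposition 2.** Let $f$ be a Gaussian process with any mean. Let $(G_y)$ be a finite family of standard normal variables, jointly Gaussian with $f$, such that $\sum_y\operatorname{Cov}(f(x),G_y)^2\le\kappa$ for every $x$. If a policy selects $\hat y$ after $t$ observations, then for $\theta>0$,
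$$\mathbb P(G_{\hat y}\ge\theta)\le e^{-\theta^2/2}\big(2+t\theta^2\kappa/\sigma^2\big).$$

*Proof.* Let $\mathbb P_y$ have density $\exp(\theta G_y-\theta^2/2)$ with respect to $\mathbb P$. Then
$$\mathbb P(G_{\hat y}\ge\theta)\le e^{-\theta^2/2}\sum_y\mathbb P_y(\hat y=y).$$
Under $\mathbb P_y$, the function $f$ is shifted by $\theta\operatorname{Cov}(f(\cdot),G_y)$. Let $I_y$ be the Kullback–Leibler divergence of the law of the history under $\mathbb P$ from its law under $\mathbb P_y$. Conditioning on the unshifted function and using the chain rule gives
$$I_y\le\frac{\theta^2}{2\sigma^2}\,\mathbb E\sum_{j\le t}\operatorname{Cov}(f(x),G_y)^2\Big|_{x=x_j}.$$
Hence $\sum_yI_y\le t\theta^2\kappa/(2\sigma^2)$. The squared Hellinger distance is at most the divergence, so $\mathbb P_y(\hat y=y)\le2\mathbb P(\hat y=y)+2I_y$. Summing over $y$ finishes the proof. ∎

## 6 Conclusion

Square-root Bayesian regret is preserved by neither sums nor products of stationary kernels. On combinations of two easy kernels, the exponents of Shekhar and Javidi can be approached arbitrarily closely by lower bounds valid at all large horizons.

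The kernel $K_1$ is purpose-built and is not isotropic. We do not know whether the same phenomenon occurs for isotropic kernels in dimension at least two, or when $K_0$ is squared exponential or Matérn with $\nu\ge2$.

## Appendix A. Proof of Theorem 1(a)

It suffices to treat a known, large horizon $n$ and then restart at powers of two. The sample is a standard normal constant plus $\sum_k\epsilon_kF_k(z_k(x))$. It is periodic, so queries may be taken modulo one. Let $f_{<k}$ consist of the constant and the levels below $k$.

### A.1 A high probability event

Let $k_1$ be the last level with $\epsilon_k\ge n^{-1/2}$, and put $k_0=\lfloor k_1/2\rfloor$. Call the levels $k_0<k\le k_1$ *active*. There are $O(\log\log n)$ of them, and $\ell_{k_0}\asymp\sqrt{\log n}$. At active levels, $M_k,Q_k\le n^{o(1)}$ and $\log n\le C\ell_k^2$. The symbol $\lesssim$ hides a deterministic factor $n^{o(1)}$, uniform in $k$.

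Define
$$\bar v(a)=\frac1M\sum_{i=1}^Mv\big(a,(i/M,\dots,i/M)\big),$$
which has kernel $(m/M)\Pi$. Let $\mathcal E$ be the event that $E_k$ holds at every active level, the constant term has modulus at most $\log n$, and
$$\|u_j\|,\ \|v_j\|,\ \sqrt{M_j}\,\|\bar v_j\|\le(\ell_j+\log n)^2\quad\text{for all }j.$$
By Lemma 1 and F1, $\mathbb P(\mathcal E^c)\le n^{-2}$. Since $\mathbb E\|f\|^2<\infty$, the complement contributes $O(1)$ to the expected regret. Fix a sample in $\mathcal E$, so that $\|f\|=O(\log^2n)$.

For active $k$, all $y$, and $|h|\le2/\omega_k$, F2 and Claim 1 give
$$\big|f(y+h)-f_{<k}(y)-\nabla f_{<k}(y)\cdot h-\epsilon_kF_k(z_k(y+h))\big|\le\epsilon_k^{1+c}.\tag{5}$$

### A.2 Reading an entry of the table

Fix an active level, a point $y$ that we call the *anchor*, and an entry $z\in\mathcal A\times\mathcal B$. Choose $x\in y+[0,1/\omega]^D$ with $|z(x)-z|\le1/B$. Form a random point $X$ by subtracting $1/\omega$ from each $x_i$ with probability $\omega(x_i-y_i)$.

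Then $z(X)=z(x)$ and $\mathbb EX=y$. The linear term in (5) averages out, and F2 gives
$$\big|\mathbb E_Xf(X)-f_{<k}(y)-\epsilon F(z)\big|\le\epsilon/(2Q).\tag{6}$$

A *call* averages $n^{o(1)}\epsilon^{-2}$ observations at independent copies of $X$ and divides by $\epsilon$. Except with probability $n^{-3}$, it returns $F(z)+f_{<k}(y)/\epsilon$ to within $1/Q$. Each observation has expected regret at most $f^*-f(y)+n^{o(1)}\epsilon$.

At most $n$ calls are made, so the regret incurred after the first inaccurate call has expectation $O(1)$. Below we count only the regret up to that time.

Applying (6) with $y=x^*$ and using $\mathbb E_Xf(X)\le f^*$ also shows that the row $a_k^*=[a_k(x^*)]$ satisfies
$$\Psi(a_k^*)\ge\max_{\mathcal A}\Psi-1.\tag{7}$$
In particular, $a_k^*$ is competitive.

### A.3 Shortlisting rows

All calls in this step use the same anchor. Averaging $M$ calls over the columns $(i/M,\dots,i/M)$ estimates $u(a)+\bar v(a)/2$ up to a common constant. Do this for every $a\in\mathcal A$ with at most one nonzero coordinate. Since $u$ is additive and $\|\bar v\|\le1/Q$, these $n^{o(1)}$ calls determine every $\delta(a)$ to within $1$.

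Let $N_k=\epsilon_k\sqrt n\ge1$. Retain the rows whose estimated $\delta(a)$ is at most $\beta^{-1}\log N_k+1$. They include $a^\circ$ and every row with $e^{\beta\delta(a)}\le N_k$. Their number is at most $e^{2\beta}N_kZ_k\lesssim N_kZ_k$.

For each retained row, additivity in $b$ lets us estimate $\Psi(a)$ to within $1$, up to a common constant, using $mMQ+1$ calls. Let $\mathcal L_k$ consist of the rows whose estimate is within $3$ of the largest.

Every member of $\mathcal L_k$ is competitive. Moreover, if $W_k\le N_k$, then $a_k^*$ is retained, and by (7) it belongs to $\mathcal L_k$. Thus
$$1\le\#\mathcal L_k\le W_k,\qquad a_k^*\notin\mathcal L_k\ \Longrightarrow\ \epsilon_k\le W_k/\sqrt n.\tag{8}$$
The whole step uses $\lesssim N_kZ_k\epsilon_k^{-2}$ observations.

### A.4 Optimizing over the shortlists

Fix a grid in $\mathcal X$ of mesh about $n^{-C}$, with $C$ a large constant. For $k_0\le k\le k_1$, let $S_k$ be the set of grid points satisfying
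$$\operatorname{dist}(a_j(x),\mathcal L_j)\le1/(M_jQ_j)\qquad\text{for }k_0<j\le k.$$
Put $\bar W_k=1+\sum_{k_0<j\le k}W_j$. We claim that $S_k$ is nonempty and
$$f^*-\max_{S_k}f\lesssim\bar W_k/\sqrt n.\tag{9}$$

If every relevant $a_j^*$ belongs to $\mathcal L_j$, round $x^*$ to the grid. Rounding costs $\lesssim n^{-1/2}$, because the levels up to $k_1$ have Lipschitz constant polynomial in $n$, and the others have total size $\lesssim n^{-1/2}$.

Otherwise let $j$ be the first level with $a_j^*\notin\mathcal L_j$. Starting at $x^*$, for $i=j,\dots,k$ move by at most $1/\omega_i$ to bring $a_i(x)$ within $1/B_i$ of $\mathcal L_i$. By Claim 1, the moves for levels above any active level $i$ change $a_i(x)$ by at most $1/(8M_iQ_i)$. The resulting point $x^*+h$ therefore rounds to a point of $S_k$, and $|h|\le2/\omega_j$.

Adding (5) at $x^*+h$ and $x^*-h$, and using $f(x^*-h)\le f^*$, gives $f^*-f(x^*+h)\lesssim\epsilon_j$. Now (8) proves (9).

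Next, $f$ is close to a small linear space on $S_k$:

- The levels up to $k_0$ have degree $n^{o(1)}$, so they lie in a known space of dimension $n^{o(1)}$.
- Near each member of $\mathcal L_j$, replace $F_j(a,b)$ by its Taylor polynomial in $a$ of degree $J=\lceil\log n\rceil$. By F2 the error is at most $(\pi w/Q)^{J+1}\|F_j\|\lesssim1/n$. The coefficients are additive trigonometric polynomials in $b$, so this uses at most $(J+1)^wmM=n^{o(1)}$ dimensions.
- The levels above $k$ have total size $\lesssim\epsilon_{k+1}$.

Let $T_k=\min\{n,\lceil\epsilon_{k+1}^{-2}\rceil\}$. We have obtained a known space of dimension $\lesssim\bar W_k$ and approximation error $\lesssim T_k^{-1/2}$.

Rescale the observations by a power of $\log n$ and run the policy of F4 on $S_k$ for $T_k$ rounds. Its expected regret relative to $\max_{S_k}f$ is $\lesssim\sqrt{\bar W_kT_k}$. If $k<k_1$, choose one of its queries uniformly at random as the next anchor. The expected shortfall of this anchor from $\max_{S_k}f$ is $\lesssim\epsilon_{k+1}\sqrt{\bar W_k}$.

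### A.5 Total regret

The policy runs A.4 at level $k_0$, and then A.3 and A.4 at each active level in turn. It stops after $n$ observations.

By (9), the gaps $f^*-\max_{S_k}f$ contribute $\lesssim\sqrt n\,\bar W_{k_1}$ over all rounds. Beyond this, each run of A.4 contributes $\lesssim\sqrt{n\bar W_k}$, and each run of A.3 contributes
$$\lesssim N_kZ_k\epsilon_k^{-2}\cdot\epsilon_k\sqrt{\bar W_{k-1}}=\sqrt n\,Z_k\sqrt{\bar W_{k-1}}.$$
Now average over $f$ on $\mathcal E$. The levels are independent, so Lemma 1 bounds each of these expectations by $n^{1/2+o(1)}$. There are $O(\log\log n)$ terms. ∎

## Appendix B. Proof of Theorem 1(b) and (c)

For the sum, put $L\equiv1$. For the product, rescale $f$ and $\sigma$ so that $K_0(0)=1$, and put $L=K_0$. Up to an independent additive constant, in both cases
$$f=f_0+\sum_k\epsilon_kg_k,$$
with independent terms. Here $f_0\sim GP(0,K_0)$, and $g_k$ has kernel $L(h)\Gamma_k(z_k(h))$.

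### B.1 The near-optimality dimension

Since $1/s_+<\nu$, Claim 1 and Proposition 1 give $K\in\mathcal K_\alpha$. Apply Proposition 1 with $\delta=2^{-j}$ and $\rho=(j^2\delta)^{1/\nu}$. By Borel–Cantelli, the $\delta$-optimal set of $f$ almost surely has diameter at most $\delta^{1/\nu-o(1)}$. Taking $\delta=\zeta(r)$ proves (c).

### B.2 Interior maximizers

Let $x_0$ be the center of $\mathcal X$. Since $d_K\ge d_{K_0}\ge\varrho_{K_0}/2$, the function $K(\cdot-x_0)$ has its unique maximum over $\mathcal X$ at $x_0$. For large $s$, the process $f+sK(\cdot-x_0)$ therefore has an interior maximizer with probability at least $1/2$. Its law is equivalent to that of $f$ by the Cameron–Martin theorem. Hence $x^*$ is interior with positive probability.

### B.3 The rough component fixes the column

Fix $k$. Let $\bar f=f-\epsilon g_k$, and let $\hat x$ maximize $\bar f$ on $\mathcal X$. Independently of $\bar f$, realize
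$$g_k(x)=\tilde u(x,a(x))+\tfrac12\tilde v(x,a(x),b(x)).$$
Here $\tilde u$ and $\tilde v$ are independent, and their kernels are those of $u$ and $v$ multiplied by $L$ in the new argument. Set
$$G(a)=\tilde v(\hat x,a,b(\hat x))/\sqrt m,\qquad \Phi(a)=\tilde u(\hat x,a)+\tfrac12\sqrt m\,G(a).$$
Given $\bar f$, these processes have the joint law in Lemma 2.

Put $\rho=Q\epsilon^{1/\nu}$. Each of the following statements fails with a probability that is summable in $k$.

1. $\|g_k\|\le\ell$ and $\|\Phi\|\le\ell$. This follows from F1. By F2, $\Phi$ then varies by at most $1$ over distances up to $1/(MQ)$.

2. Every $(2\ell+1)\epsilon$-optimal point of $\bar f$ is within $\rho$ of $\hat x$. By Proposition 1, the failure probability is $O(\ell^{3/2}Q^{-\nu})$.

3. All second differences of $\bar f$ in $\mathcal X$ with step $|h|\le1/\Omega$ have modulus at most $\epsilon$. By (1) and Claim 1, their standard deviations are at most $C(\Omega^{-\nu}+\epsilon^{1+c})\le C'\epsilon Q^{-\nu}$. Apply F1 in the variables $(x,h)$, with $\log A=O(\ell)$.

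4. $|g_k(x)-\Phi(a(x))|\le1$ whenever $|x-\hat x|\le\rho$. For such $x$ we have $|b(x)-b(\hat x)|\le\rho\Omega/B\le2/(MQ)$. Given $\bar f$, the difference has variance
$$2\Gamma(0,0)-2L(x-\hat x)\,\Gamma\big(0,b(x)-b(\hat x)\big)\le C(m+w)(Q^{-2}+\rho^\nu).$$
Again F1 applies with $\log A=O(\ell)$.

Almost surely, these statements and the conclusion of Lemma 2 hold for all large $k$. By 1 and 2, every $\epsilon$-optimal point of $f$, including $x^*$, is within $\rho$ of $\hat x$. If $x^*$ is interior, the cube of radius $1/\Omega$ about $\hat x$ thus lies in $\mathcal X$ for large $k$.

By Claim 1, this cube contains a point $x^\dagger$ for which $a(x^\dagger)$ is within $1/B$ of the maximizer of $\Phi$ on $\mathcal A$. Statement 3 and the inequality $\bar f(2\hat x-x^\dagger)\le\bar f(\hat x)$ give $\bar f(x^\dagger)\ge\bar f(\hat x)-\epsilon$. Together with 1 and 4, this yields
$$f^*\ge\bar f(\hat x)+\epsilon\big(\max_{\mathcal A}\Phi-3\big).$$
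On the other hand, every $\epsilon$-optimal point $x$ satisfies
$$f^*-\epsilon\le f(x)\le\bar f(\hat x)+\epsilon\big(\Phi([a(x)])+2\big).$$
Thus $\Phi([a(x)])\ge\max_{\mathcal A}\Phi-6$. For any fixed $\tau\in(0,q'/2)$, Lemma 2 now gives
$$f^*-f(x)\le\epsilon\quad\Longrightarrow\quad G([a(x)])\ge\theta_k:=\sqrt{2(q'-\tau)\ell}.\tag{10}$$

### B.4 Regret lower bounds

Condition on $\bar f$. For $y\in\mathcal A$,
$$|\operatorname{Cov}(f(x),G(y))|\le\tfrac12\epsilon\sqrt m\,|\Pi(a(x)-y)|.$$
Since $\sum_{y\in\mathcal A}\Pi(a-y)^2=Q^w$, Proposition 2 applies with $\kappa=\epsilon^2mQ^w/4=\epsilon^{2-o(1)}$.

Let $n_k=\lfloor\epsilon_k^{-(2+q'-2\tau)}\rfloor$. For large $k$, every policy and every $t\le n_k$ satisfy
$$\mathbb P\big(G([a(x_t)])\ge\theta_k\big)\le\epsilon_k^{\tau/2}.$$
By Markov's inequality, the probability that this occurs in more than half of the first $n\le n_k$ rounds is at most $2\epsilon_k^{\tau/2}$. Take a union bound over the $O(\ell_k)$ powers of two up to $n_k$, and apply Borel–Cantelli. Using (10) and the monotonicity of regret, we obtain, almost surely when $x^*$ is interior,
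$$\mathcal R_n\ge n\epsilon_k/4\qquad\text{for all large }k\text{ and all }n\le n_k.$$

At $n=n_k$, this gives the exponent $1-1/(2+q'-2\tau)$. For $n_{k-1}<n\le n_k$, we have
$$\epsilon_k=\epsilon_{k-1}^\lambda\ge n^{-\lambda/(2+q'-2\tau)}.$$
Letting $\tau$ tend to zero along a sequence proves both inequalities in (b). The horizons $n_k$ are deterministic and the interior event has positive probability, so the same exponents hold for $\mathbb E\mathcal R_n$. ∎
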